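\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[round]{natbib}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\u{\mathbf{u}}
\def\v{\mathbf{v}} \def\w{\mathbf{w}} \def\g{\mathbf{g}} \def\h{\mathbf{h}}
\def\p{\mathbf{p}} \def\av{\mathbf{a}} \def\bv{\mathbf{b}}
\def\ze{\mathbf{0}} \def\one{\mathbf{1}} \def\xx{\underline{\mathbf{x}}}
\def\K{\mathcal{K}} \def\T{\mathcal{T}} \def\Rr{\mathcal{R}}
\def\R{\mathbb{R}} \def\E{\mathbb{E}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\LO}{LO}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Approximate Regret for Decentralized Online Continuous Submodular
Maximization via a One-Round Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

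\begin{document}
\maketitle

\begin{abstract}
Wan, Shen, Yu, Xue and Song (2026) proved four approximate regret bounds for
decentralized online continuous submodular maximization (D-OCSM). Their proof
passes through two reductions and four algorithms for decentralized online
convex optimization. We give a short self-contained proof of all four bounds,
with the same assumptions and per-round budget. It analyzes one dual averaging
recursion under a condition that involves a single function and a single round.
The condition compares learners only through their expected rewards, so their
randomized decisions never have to be brought close to each other. For smooth
rewards, the proof also lowers the dimension factor from $\sqrt d$ to $d^{1/4}$.
On downward-closed sets, it removes the spectral gap from the $T^{2/3}$ term.
\end{abstract}

\section{Introduction}
In decentralized online learning, $n$ learners occupy the vertices of an
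undirected graph and play for $T$ rounds. In round $t$, learner $i$ commits to a
point $\x_t^i$ of a convex set $\K\subseteq[0,1]^d$ and obtains feedback on a
private function $f_t^i$. It may then take one gossip step, which averages a
vector over its neighbors with weights from a matrix $A$ of spectral gap $\rho$.
Its decision is scored by the global function $f_t=\sum_{j=1}^nf_t^j$. With
convex losses, this is decentralized online convex optimization (D-OCO). With
continuous DR-submodular rewards, it is decentralized online continuous
submodular maximization (D-OCSM). Exact maximization is then intractable, and
one studies the $\alpha$-regret
\[
\Reg(T,i,\alpha)=\alpha\max_{\u\in\K}\sum_{t=1}^Tf_t(\u)-\sum_{t=1}^Tf_t(\x_t^i).
\]

The main result of \citet{W26} consists of the four bounds on
$\E[\Reg(T,i,\alpha)]$ listed in Table~\ref{tab}. There
$\nu=\min_{\x\in\K}\|\x\|_\infty$, and projection-free means that a learner
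accesses $\K$ through one linear optimization per round. Each bound uses its own
D-OCO algorithm, for which both the regret and the distance between the
learners' decisions must be controlled. This distance causes most of the
difficulty for smooth rewards, where decisions are randomized. In the third
bound, sampling noise would contribute $nT^{5/6}$, so a second-order version of
the reduction is developed. The fourth bound uses another reduction, which runs
many D-OCO instances in parallel, together with a new algorithm that gossips the
sampled decisions. This raises the question of whether one argument can give
the whole table.

We show that it can. Against an oblivious adversary, a learner's expected reward
depends only on the distribution of its decision. It is therefore enough to
compare the expected rewards of two learners, and sampling noise does not enter
that comparison. The proof has two parts.
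\begin{itemize}
\item First, we bound the regret of one dual averaging recursion in terms of a
one-round inequality (Theorem~\ref{thm}). This is the only part that involves
the network or the sequence of functions.
\item Second, we check the inequality for a projection, for Frank--Wolfe steps,
and for an average of perturbed linear optimizations
(Corollaries~\ref{cor1}--\ref{cor3}). Each check covers general and
downward-closed sets together.
\end{itemize}
No regret, gossip or submodularity theorem is imported. The complete proof of
Table~\ref{tab} is in Appendices~\ref{appA} and~\ref{appB}. Two short
supplements, Appendices~\ref{appC} and~\ref{appD}, recover the explicit
constants and the monotone variants in \citet{W26}. Our algorithm differs from
theirs, so their second-order and Meta-Frank--Wolfe reduction theorems are
bypassed rather than reproved.

\begin{table}[t]
\centering\small
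\caption{The bounds of \citet{W26} and where they are proved below. The
$O(\cdot)$ hides the dimension and the radius, gradient and smoothness
constants. Throughout, $\log n$ is read as $\log(2n)$.}
\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
Extra assumptions & $\alpha$ & $\E[\Reg(T,i,\alpha)]$ & Proj-free? & Proved in\\
\hline
none & $(1-\nu)/4$ & $O(n\rho^{-1/4}\sqrt{T\log n})$ & no & Corollary~\ref{cor1}\\
none & $(1-\nu)/4$ & $O(nT^{3/4}+n\rho^{-1/4}\sqrt{T\log n})$ & yes & Corollary~\ref{cor2}\\
smooth & $(1-\nu)/4$ & $O(nT^{2/3}+n\rho^{-1/4}\sqrt{T\log n})$ & yes & Corollary~\ref{cor3}\\
smooth, downward-closed & $1/e$ & $O(n(\log(nT))^{1/3}\rho^{-1/3}T^{2/3})$ & yes & Corollary~\ref{cor3}\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
We recall where the ingredients of the proof come from, and then compare it with
the closest existing arguments.

\subsection{Decentralized Online Convex Optimization (D-OCO)}
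Decentralized dual averaging is due to \citet{DAW12}, and \citet{HCM13} studied
it online. \citet{W24,W25} obtained nearly optimal dependence on $n$ and $\rho$
by freezing decisions in blocks and running accelerated gossip within each
block. \citet{W25} also combined this with Frank--Wolfe steps, in the line of
\citet{HK12}. We adopt their blocking and use the Chebyshev form of acceleration
\citep[see][]{S17}.

Follow-the-perturbed-leader was analyzed by \citet{KV05}, who compare the
distributions of decisions in consecutive rounds. \citet{ALST14} treat perturbed
and regularized leaders together as gradients of smooth potentials. The factor
$d^{1/4}$ is familiar from randomized smoothing \citep{DBW12}. \citet{HM20}
reached $T^{2/3}$ regret for smooth losses by averaging perturbed leaders, and
\citet{Wang23} decentralized their method. Our estimate \eqref{eq:cov} is the
variance argument of \citet{HM20}.

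\subsection{Decentralized Online Continuous Submodular Maximization (D-OCSM)}
The boosting technique of \citet{Z22,Z24} bounds the approximation gap of a
DR-submodular function by a linear function. \citet{PA24} abstracted this as
upper-linearizability, and \citet{L25} used it over networks. For
downward-closed sets, the ratio $1/e$ comes from measured continuous greedy
\citep{FNS11,B17}, whose online versions are of Meta-Frank--Wolfe type
\citep{Z23,P24}. \citet{L26a} found a linearization with this ratio. Larger
ratios have since been obtained for one learner by considerably longer
arguments \citep{AD26}; we keep the ratios of Table~\ref{tab}.

\paragraph{Discussions}
The shortest route to Table~\ref{tab} that we can assemble from the literature
inserts the linearization of \citet{L26a} into the first reduction of
\citet{W26}. That removes Meta-Frank--Wolfe. It still needs three D-OCO
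algorithms with their regret and consensus analyses, and the second-order
reduction must be adapted to a nonlinear map. Also close is Dec-BFTRL
\citep{L26b}, which combines the same linearizations with unaccelerated dual
averaging and bounds distances between decisions. It uses a separation oracle
and its regret scales as $\rho^{-1/2}$, so it does not give Table~\ref{tab}.
Our contribution is condition \eqref{eq:star} and the resulting common proof.
For randomized decisions, it applies the distributional viewpoint of
\citet{KV05} across learners.

\section{Main Results}
After fixing the assumptions, we state the general theorem and its three
applications. The proofs are in the appendix.

\subsection{Preliminaries}
The norm $\|\cdot\|$ is Euclidean. Inequalities, exponentials, products $\odot$,
maxima $\vee$ and minima $\wedge$ of vectors are taken coordinatewise. We write
$\Pi_\K$ for the projection onto $\K$, and $\LO(\z)$ for a measurable choice of
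maximizer of $\langle\z,\cdot\rangle$ over $\K$. As in \citet{W26}, the learners
know a point $\xx\in\K$ with $\|\xx\|_\infty=\nu$.

\begin{assumption}\label{as1}
The set $\K\subseteq[0,1]^d$ is closed and convex, and $\|\x\|\le R$ on $\K$.
\end{assumption}
\begin{assumption}\label{as2}
Each $f_t^i:[0,1]^d\to\R$ is non-negative, differentiable and DR-submodular.
The last property means that $\nabla f_t^i(\x)\ge\nabla f_t^i(\y)$ whenever
$\x\le\y$.
\end{assumption}
\begin{assumption}\label{as3}
The functions are fixed before the game. A query at $\y\in[0,1]^d$ returns a
vector $\tilde\nabla f_t^i(\y)$ of norm at most $G$, whose mean given the past
and the query is $\nabla f_t^i(\y)$.
\end{assumption}
\begin{assumption}\label{as4}
The matrix $A$ is symmetric and doubly stochastic, its off-diagonal entries
vanish on non-edges, and its second largest singular value is $1-\rho<1$.
For $n=1$, set $\rho=1$.
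\end{assumption}
These four assumptions are always in force. The next two are used only where
stated.
\begin{assumption}\label{as5}
Each $\nabla f_t^i$ is $\beta$-Lipschitz on $[0,1]^d$.
\end{assumption}
\begin{assumption}\label{as6}
The set $\K$ is downward-closed: $\ze\le\x\le\y$ and $\y\in\K$ imply $\x\in\K$.
\end{assumption}
\noindent\textbf{Remark.} Below, $f$ denotes any one of the functions $f_t^i$.
Assumption~\ref{as3} gives $\|\nabla f\|\le G$. Every statement in this section
holds for both of the following choices of constants:
\[
(\alpha,B,\Lambda)=
\begin{cases}
\big((1-\nu)/4,\ G/2,\ \beta/4\big)&\text{in the general case},\\
\big(1/e,\ G,\ \beta+G\big)&\text{in the downward-closed case (Assumption~\ref{as6})}.
\end{cases}
\]

\subsection{Reduction to a One-Round Inequality}
Each learner keeps a dual vector $\z$. From it, the learner draws a decision
$\x$, a query point $\y$, and a weight $\w$ for the observed gradient. We need
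the following property of this draw.

\begin{definition}\label{def}
An \emph{$\eta$-potential} is a function $\Phi:\R^d\to\R$ with $\eta$-Lipschitz
gradient such that $\Phi(\z)\ge\langle\z,\u\rangle$ for all $\z\in\R^d$ and
$\u\in\K$. A \emph{response rule} assigns to each $\z$ a distribution $\Rr(\z)$
of triples $(\x,\y,\w)\in\K\times[0,1]^d\times[0,B/G]^d$. The rule has
\emph{error} $\varepsilon\ge0$ for $\Phi$ if, for all $f$, $\u\in\K$ and
$\z,\z'\in\R^d$,
\begin{equation}\label{eq:star}
\alpha f(\u)-\E_{\Rr(\z')}[f(\x)]\le
\E_{\Rr(\z)}\big[\langle\w\odot\nabla f(\y),\,\u-\nabla\Phi(\z)\rangle\big]
+\eta B\|\z-\z'\|+\varepsilon .
\end{equation}
\end{definition}
In the application, $\z$ belongs to the learner who owns $f$, and $\z'$ to the
learner who is being scored. Only their separate distributions appear in
\eqref{eq:star}.

To mix the dual vectors, let $P_0=1$, $P_1(r)=r$ and
$P_{k+1}(r)=2rP_k(r)-P_{k-1}(r)$ be the Chebyshev polynomials, and put
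\[
C=\big\lceil\ln(4\sqrt n)/\sqrt\rho\,\big\rceil,\qquad
M=P_C(A+\rho I)/P_C(1+\rho).
\]
By the recurrence, multiplication by $M$ takes $C$ gossip steps. Split the
rounds into consecutive blocks $\T_0,\dots,\T_Q$ of length $L\ge C$, the last of
which may be shorter. Algorithm~\ref{alg} takes one dual averaging step per
block. In the last block, the learners only play and query, and $\z_{Q+1}^i$ is
defined just for the analysis.

\begin{algorithm}[t]
\caption{Blocked Dual Averaging with a Response Rule (learner $i$)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} block length $L\ge C$, response rule $\Rr$
\STATE Set $\z_0^i=\ze$ and $(\x_0^i,\y_0^i,\w_0^i)=(\xx,\xx,\ze)$
\FOR{$q=0,\dots,Q$}
\STATE In each round $t\in\T_q$, play $\x_q^i$ and form
$\hat\g_t^i=\w_q^i\odot\tilde\nabla f_t^i(\y_q^i)$
\STATE During the block, compute $\sum_jM_{ij}\z_q^j$ with at most one gossip
step per round
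\STATE During the block, draw
$(\x_{q+1}^i,\y_{q+1}^i,\w_{q+1}^i)\sim\Rr(\z_q^i)$ with fresh private randomness
\STATE Set $\g_q^i=\sum_{t\in\T_q}\hat\g_t^i$ and
$\z_{q+1}^i=\sum_jM_{ij}\z_q^j+\g_q^i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm}
If $\Rr$ has error $\varepsilon$ for an $\eta$-potential $\Phi$, then for every
learner $i$, Algorithm~\ref{alg} satisfies
\[
\E[\Reg(T,i,\alpha)]\le
n\big(\Phi(\ze)+14\eta B^2TL+2BR\sqrt{TL}+\varepsilon T\big).
\]
\end{thm}

\subsection{Response Rules Based on Linearization}
For $\x\in\K$ and $s\in[0,1]$, define a path and a weight by
\begin{align*}
\av_s(\x)&=\frac{\xx+s\x}{1+s},&\w_s(\x)&=\frac{1+s}{4}\,\one
&&\text{in the general case},\\
\av_s(\x)&=\one-e^{-s\x},&\w_s(\x)&=e^{s-1}e^{-s\x}
&&\text{in the downward-closed case}.
\end{align*}
Then $\av_s(\x)\in\K$, by convexity in the first case and by
$\ze\le\av_s(\x)\le\x$ in the second. Also $\w_s(\x)\in[0,B/G]^d$, so the vector
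\[
\h_f(\x)=\int_0^1\w_s(\x)\odot\nabla f(\av_s(\x))\,ds
\]
has norm at most $B$. Inequality \eqref{eq:lin} below is due to \citet{Z24} in
the first case, up to a change of variable, and to \citet{L26a} in the second.
We include a proof of both.

\begin{lemma}\label{lem:lin}
For all $\x,\u\in\K$,
\begin{equation}\label{eq:lin}
\alpha f(\u)-f(\av_1(\x))\le\langle\h_f(\x),\u-\x\rangle .
\end{equation}
The function $f\circ\av_1$ is $B$-Lipschitz. Under Assumption~\ref{as5}, the map
$\h_f$ is $\Lambda$-Lipschitz.
\end{lemma}

Each of our three rules computes a point $\hat\x\in\K$ from $\z$, draws an
independent uniform $s\in[0,1]$, and returns
$(\av_1(\hat\x),\av_s(\hat\x),\w_s(\hat\x))$. They differ only in $\hat\x$.
\begin{itemize}
\item \emph{Projection rule:} $\hat\x=\Pi_\K(\eta\z)$.
\item \emph{Frank--Wolfe rule:} $\hat\x=\hat\x_L$, where $\hat\x_0=\xx$ and
$\hat\x_m=\frac{m-1}{m+1}\hat\x_{m-1}+\frac2{m+1}\LO(\eta\z-\hat\x_{m-1})$.
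\item \emph{Sampling rule:} $\hat\x=\frac1L\sum_{m=1}^L\v_m$, where
$\v_m=\LO(\z+\frac R\eta\xi_m)$ and the $\xi_m$ are independent standard
Gaussian vectors.
\end{itemize}
The last two rules make $L$ calls to $\LO$, one in each round of the block.
Apart from gossip and oracle calls, a round costs $O(d)$ operations. The
following bounds hold for every learner $i$.

\begin{cor}\label{cor1}
With the projection rule, $L=C$ and $\eta=R/(4B\sqrt{TL})$,
\[
\E[\Reg(T,i,\alpha)]\le8nBR\sqrt{TC}.
\]
\end{cor}
\begin{cor}\label{cor2}
With the Frank--Wolfe rule, $L=\max\{C,\lceil\sqrt T\rceil\}$ and
$\eta=R/(4B\sqrt{TL})$,
\[
\E[\Reg(T,i,\alpha)]\le8nBR\sqrt{TC}+24nBRT^{3/4}.
\]
\end{cor}
\begin{cor}\label{cor3}
Under Assumption~\ref{as5}, with the sampling rule,
$L=\max\{C,\lceil T^{1/3}\rceil\}$ and $\eta=d^{1/4}R/(4B\sqrt{TL})$,
\[
\E[\Reg(T,i,\alpha)]\le
10nd^{1/4}BR\big(\sqrt{TC}+\sqrt2\,T^{2/3}\big)+n\Lambda R^2T^{2/3}.
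\]
\end{cor}
\noindent\textbf{Remark.} Since $\sqrt{TC}=O(\rho^{-1/4}\sqrt{T\log n})$, the
general case gives the first three rows of Table~\ref{tab}. The downward-closed
case of Corollary~\ref{cor3} bounds the $(1/e)$-regret by
$O(nT^{2/3}+n\sqrt{TC})$. If $C\le T$, this is $O(nC^{1/3}T^{2/3})$. If $C>T$,
all rounds lie in $\T_0$, and \eqref{eq:first} below bounds the regret by
$2nBRT\le2nBRC^{1/3}T^{2/3}$. In both cases we get
$O(n(\log n)^{1/3}\rho^{-1/6}T^{2/3})$, which implies the fourth row.

\section{Conclusion}
The four bounds of \citet{W26} follow from one recursion and one inequality. The
shape of $\K$ determines the path and the weight, and the available oracle
determines how $\nabla\Phi$ is evaluated. Neither choice affects the network
analysis, which only has to keep the dual vectors close.

\appendix
\section{Analysis of Algorithm~\ref{alg}}\label{appA}
A bar denotes an average over the learners. Since $\|\hat\g_t^i\|\le B$, both
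$\g_q^i$ and $\bar\g_q$ have norm at most $|\T_q|B\le LB$.

\subsection{Proof of Theorem~\ref{thm}}
The network enters through one lemma, proved in Appendix~\ref{app:mix}.
\begin{lemma}\label{lem:mix}
For all $q$ and $i$, we have $\bar\z_{q+1}=\bar\z_q+\bar\g_q$ and
$\|\z_q^i-\bar\z_q\|\le4LB$.
\end{lemma}
Let $\u$ maximize $\sum_tf_t$ over $\K$. By Assumption~\ref{as3}, it is
deterministic. The block $\T_0$ has at most $\min\{T,L\}\le\sqrt{TL}$ rounds. In
each of them, each of the $n$ local functions contributes
\begin{equation}\label{eq:first}
\alpha f(\u)-f(\xx)\le\alpha\big(f(\u)-f(\xx)\big)\le2\alpha GR\le2BR .
\end{equation}

Now let $q\ge1$, $t\in\T_q$ and $j\in\{1,\dots,n\}$. Given the history at the
start of block $q-1$, the triples that learners $j$ and $i$ use in block $q$
have distributions $\Rr(\z_{q-1}^j)$ and $\Rr(\z_{q-1}^i)$. Lemma~\ref{lem:mix}
gives
\[
\|\z_{q-1}^j-\z_{q-1}^i\|\le8LB,\qquad\|\z_{q-1}^j-\bar\z_q\|\le5LB .
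\]
Apply \eqref{eq:star} conditionally, with $f=f_t^j$, $\z=\z_{q-1}^j$ and
$\z'=\z_{q-1}^i$. The vectors $\z_{q-1}^j$, $\y_q^j$ and $\w_q^j$ are determined
before the query in round $t$, so unbiasedness yields the first line of
\begin{align*}
\E[\alpha f_t^j(\u)-f_t^j(\x_q^i)]
&\le\E\langle\hat\g_t^j,\u-\nabla\Phi(\z_{q-1}^j)\rangle+8\eta LB^2+\varepsilon\\
&\le\E\langle\hat\g_t^j,\u-\nabla\Phi(\bar\z_q)\rangle+13\eta LB^2+\varepsilon .
\end{align*}
The second line uses $\|\hat\g_t^j\|\le B$ and the Lipschitz continuity of
$\nabla\Phi$. Summing over $j$ and $t$ gives
\begin{equation}\label{eq:sum}
\frac1n\E[\Reg(T,i,\alpha)]\le
\E\sum_{q=1}^Q\langle\bar\g_q,\u-\nabla\Phi(\bar\z_q)\rangle
+13\eta B^2TL+\varepsilon T+2BR\sqrt{TL}.
\end{equation}
Finally, $\bar\z_1=\ze$ because the weights in block $0$ vanish. The two
properties of a potential give, on every sample path,
\[
\sum_{q=1}^Q\langle\bar\g_q,\u\rangle=\langle\bar\z_{Q+1},\u\rangle
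\le\Phi(\bar\z_{Q+1})\le\Phi(\ze)+\sum_{q=1}^Q
\Big(\langle\bar\g_q,\nabla\Phi(\bar\z_q)\rangle+\frac\eta2\|\bar\g_q\|^2\Big).
\]
Since $\sum_q\|\bar\g_q\|^2\le B^2TL$, the sum in \eqref{eq:sum} is at most
$\Phi(\ze)+\eta B^2TL/2$. \qed

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
The matrix $M$ is symmetric and $M\one=\one$, which gives the first claim. On
$\one^\perp$, the eigenvalues of $A+\rho I$ lie in $[-1,1]$, where $|P_C|\le1$.
Moreover, $1+\rho\ge\cosh\sqrt\rho$ for $\rho\le1$, so
\[
P_C(1+\rho)\ge P_C(\cosh\sqrt\rho)=\cosh(C\sqrt\rho)\ge2\sqrt n .
\]
Hence $M-\one\one^\top/n$ has spectral norm at most $1/(2\sqrt n)$, and each of
its rows has $\ell_1$-norm at most $1/2$. The identity
\[
\z_{q+1}^i-\bar\z_{q+1}
=\sum_j\Big(M_{ij}-\frac1n\Big)(\z_q^j-\bar\z_q)+\g_q^i-\bar\g_q
\]
shows that $D_q=\max_i\|\z_q^i-\bar\z_q\|$ satisfies $D_{q+1}\le D_q/2+2LB$.
Since $D_0=0$, we get $D_q\le4LB$. \qed

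\section{Analysis of the Response Rules}\label{appB}
Let $\hat\x$ and $\hat\x'$ be the points that a rule computes from $\z$ and
$\z'$, and write $\p=\nabla\Phi(\z)$. After averaging over $s$, the first term on
the right of \eqref{eq:star} is $\E\langle\h_f(\hat\x),\u-\p\rangle$. By
\eqref{eq:lin} at $\hat\x$, condition \eqref{eq:star} therefore follows from
\begin{equation}\label{eq:check}
\E\langle\h_f(\hat\x),\p-\hat\x\rangle
+\E f(\av_1(\hat\x))-\E f(\av_1(\hat\x'))\le\eta B\|\z-\z'\|+\varepsilon .
\end{equation}
It remains to prove Lemma~\ref{lem:lin} and to check \eqref{eq:check}.

\subsection{Proof of Lemma~\ref{lem:lin}}
By Assumption~\ref{as2}, $f$ is concave on every segment with comparable
endpoints. Let $\av,\u\in[0,1]^d$ and $\mu=\|\av\|_\infty$, and suppose that
$\av\vee\u\le\bv\le\u+\mu(\one-\u)$. Then $\bv=(1-\mu)\u+\mu\mathbf c$ for some
$\u\le\mathbf c\le\one$. Concavity and $f(\mathbf c)\ge0$ give
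\[
\langle\nabla f(\av),\bv-\av\rangle\ge f(\bv)-f(\av)\ge(1-\mu)f(\u)-f(\av).
\]
First take $\bv=\av\vee\u$ and add
$\langle\nabla f(\av),\av\wedge\u-\av\rangle\ge f(\av\wedge\u)-f(\av)\ge-f(\av)$.
Then take $\bv=\u+\av\odot(\one-\u)$. This gives two standard inequalities:
\begin{align}
\langle\nabla f(\av),\u-\av\rangle&\ge(1-\|\av\|_\infty)f(\u)-2f(\av),
\label{eq:dr1}\\
\langle(\one-\av)\odot\nabla f(\av),\u\rangle&\ge(1-\|\av\|_\infty)f(\u)-f(\av).
\label{eq:dr2}
\end{align}
We drop the argument $\x$ from $\av_s$ and $\w_s$, and write a dot for $d/ds$.
\begin{itemize}
\item In the general case, $\x-\av_s=(1+s)\dot\av_s$ and
$1-\|\av_s\|_\infty\ge(1-\nu)/(1+s)$. Multiply \eqref{eq:dr1} at $\av_s$ by
$(1+s)/4$, and put $c_s=(1+s)^2/4$.
\item In the downward-closed case, $(\one-\av_s)\odot\x=\dot\av_s$ and
$1-\|\av_s\|_\infty\ge e^{-s}$. Multiply \eqref{eq:dr2} at $\av_s$ by $e^{s-1}$,
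and put $c_s=e^{s-1}$.
\end{itemize}
In both cases we obtain
\[
\langle\w_s\odot\nabla f(\av_s),\u-\x\rangle
\ge\alpha f(\u)-\dot c_sf(\av_s)-c_s\langle\nabla f(\av_s),\dot\av_s\rangle
=\alpha f(\u)-\frac d{ds}\big[c_sf(\av_s)\big].
\]
Integrating over $[0,1]$ proves \eqref{eq:lin}, since $c_1=1$ and
$c_0f(\av_0)\ge0$.

In the general case, $\av_s$ is $\frac12$-Lipschitz in $\x$, and $\w_s$ does not
depend on $\x$ and has entries at most $\frac12$. This gives the Lipschitz
constants $G/2$ and $\beta/4$. In the downward-closed case, $\av_s$ and $\w_s$
are $1$-Lipschitz and the entries of $\w_s$ are at most $1$. This gives $G$ and
$\beta+G$. \qed

\subsection{Proof of Corollaries~\ref{cor1} and~\ref{cor2}}
Take
\[
\Phi(\z)=\max_{\x\in\K}\Big\{\langle\z,\x\rangle+\frac{R^2-\|\x\|^2}{2\eta}\Big\}.
\]
The unique maximizer is $\Pi_\K(\eta\z)$, so it equals $\nabla\Phi(\z)$ by
Danskin's formula. Projections are nonexpansive. Thus $\Phi$ is an
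$\eta$-potential, and $\Phi(\ze)\le R^2/(2\eta)$.

Suppose that a rule always has $\|\hat\x-\p\|\le\delta$. The left side of
\eqref{eq:check} is then at most $B\delta+B(2\delta+\eta\|\z-\z'\|)$, so the rule
has error $3B\delta$. With the stated $\eta$, Theorem~\ref{thm} gives
\begin{equation}\label{eq:det}
\E[\Reg(T,i,\alpha)]\le8nBR\sqrt{TL}+3nB\delta T .
\end{equation}
Corollary~\ref{cor1} is the case $\delta=0$.

For the Frank--Wolfe rule, we repeat the usual calculation \citep{J13}. Let
$\psi(\x)=\frac12\|\x-\eta\z\|^2$ and $\Delta_m=\psi(\hat\x_m)-\psi(\p)$. The
point $\v$ returned by $\LO$ in step $m$ satisfies
\[
\langle\nabla\psi(\hat\x_{m-1}),\v-\hat\x_{m-1}\rangle
\le\langle\nabla\psi(\hat\x_{m-1}),\p-\hat\x_{m-1}\rangle\le-\Delta_{m-1}.
\]
Expanding the square and using $\|\v-\hat\x_{m-1}\|\le2R$ gives
$\Delta_m\le\frac{m-1}{m+1}\Delta_{m-1}+\frac{8R^2}{(m+1)^2}$. Multiply by
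$m(m+1)$ and sum to obtain $\Delta_L\le8R^2/L$. Since $\p$ minimizes the
$1$-strongly convex function $\psi$ over $\K$, we have
$\frac12\|\hat\x_L-\p\|^2\le\Delta_L$. So \eqref{eq:det} holds with
$\delta=4R/\sqrt L$. Corollary~\ref{cor2} follows from
$\sqrt T\le L\le C+2\sqrt T$ and $8\sqrt2+12\le24$. \qed

\subsection{Proof of Corollary~\ref{cor3}}\label{app:gauss}
Let $\sigma=R/\eta$ and let $\xi$ be a standard Gaussian vector. For a
measurable scalar or vector function $F$,
\begin{equation}\label{eq:gauss}
\|F\|\le r\text{ everywhere}\quad\Longrightarrow\quad
\z\mapsto\E F(\z+\sigma\xi)\text{ is $(r/\sigma)$-Lipschitz}.
\end{equation}
Indeed, differentiating the Gaussian density shows that the derivative along a
unit vector $\mathbf e$ is
$\E[F(\z+\sigma\xi)\langle\xi,\mathbf e\rangle]/\sigma$, and
$\E|\langle\xi,\mathbf e\rangle|\le1$.

Take $\Phi(\z)=\E\max_{\x\in\K}\langle\z+\sigma\xi,\x\rangle$. Then
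$\Phi(\z)\ge\langle\z,\u\rangle$ for $\u\in\K$, and
$\Phi(\ze)\le\sigma R\sqrt d$. The support function of $\K$ is Lipschitz and has
gradient $\LO$ almost everywhere, so $\nabla\Phi(\z)=\E\LO(\z+\sigma\xi)$. By
\eqref{eq:gauss}, $\Phi$ is an $\eta$-potential.

The samples $\v_m$ are independent, with mean $\p$ and norm at most $R$. Hence
\begin{equation}\label{eq:cov}
\E\langle\h_f(\hat\x),\p-\hat\x\rangle
=\E\langle\h_f(\hat\x)-\h_f(\p),\p-\hat\x\rangle
\le\Lambda\,\E\|\hat\x-\p\|^2\le\Lambda R^2/L .
\end{equation}

To compare expected rewards, move the centers of the $L$ Gaussians from $\z$ to
$\z'$ one at a time. With the other samples fixed, the reward
$f(\av_1(\hat\x))$ ranges over an interval of length at most $2BR/L$ as $\v_m$
varies. Subtract the midpoint of this interval and apply \eqref{eq:gauss} with
$r=BR/L$. One move then changes the expected reward by at most
$\eta B\|\z-\z'\|/L$, and all $L$ moves give
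\begin{equation}\label{eq:law}
\E f(\av_1(\hat\x))-\E f(\av_1(\hat\x'))\le\eta B\|\z-\z'\| .
\end{equation}
This estimate has no sampling error term and does not use smoothness.

By \eqref{eq:cov} and \eqref{eq:law}, condition \eqref{eq:check} holds with
$\varepsilon=\Lambda R^2/L$. With the stated $\eta$, we have
$\Phi(\ze)\le4d^{1/4}BR\sqrt{TL}$, and Theorem~\ref{thm} gives
\begin{equation}\label{eq:rand}
\E[\Reg(T,i,\alpha)]\le10nd^{1/4}BR\sqrt{TL}+n\varepsilon T .
\end{equation}
The corollary follows from $T^{1/3}\le L\le C+2T^{1/3}$. \qed

\section{Comparison of Explicit Constants}\label{appC}
Table~\ref{tab} is now proved. This supplement recovers the non-asymptotic
bounds in Corollaries 1--4 of \citet{W26}. Their mixing length is
$C_0=\lceil(2+\sqrt2)\ln\sqrt{14n}/\sqrt\rho\rceil\ge C$. With
$R'=R(G+\beta R)$, their first three bounds are\footnote{The displayed statement
of their Corollary~1, and of its monotone analogue, omits the factor $n$. It is
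present in their proofs and in the rates they report.}
\begin{gather*}
2nGR\sqrt{5TC_0},\qquad 2nGR\sqrt{6TC_0}+(4\sqrt3+13)nGRT^{3/4},\\
8n\sqrt d\,R'(\sqrt{TC_0}+\sqrt2\,T^{2/3})+7n\beta R^2T^{2/3}
+4nR'(2T^{1/3}+C_0).
\end{gather*}
With $B=G/2$ and $\Lambda=\beta/4$, Corollaries~\ref{cor1}--\ref{cor3} above are
no larger, term by term. Their fourth bound is
\begin{equation}\label{eq:their}
15nGR\sqrt{dTC'L'}+16n(\beta+G)R^2L'+\frac{n\beta R^2T}{2L'},
\end{equation}
where $L'$ is a block length, $C'=2\lceil\ln(\sqrt nT/L')/\rho\rceil$, and
$T/(L'C')$ is a positive integer. Its last term has $\beta$ where
\eqref{eq:cov} has $\beta+G$. To match \eqref{eq:their} for every $L'$ and
arbitrarily small $\beta$, we replace the exponential path by the discrete
measured greedy path \citep{FNS11,Z23}.

Assume Assumptions~\ref{as5} and~\ref{as6}, and keep $\Phi$, $\eta$ and the
samples $\v_m$ of Appendix~\ref{app:gauss}. Put $\theta=1-1/L$, $\bv_0=\ze$ and
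\[
\one-\bv_m=(\one-\bv_{m-1})\odot(\one-\v_m/L).
\]
The rule returns $(\bv_L,\ \bv_{m-1},\ \theta^{L-m}(\one-\bv_{m-1}))$ for an
independent uniform $m\in\{1,\dots,L\}$. Its decision is feasible, because
$\ze\le\bv_L\le\frac1L\sum_k\v_k$.

Write $\h_m=(\one-\bv_{m-1})\odot\nabla f(\bv_{m-1})$. The sample $\v_m$ has mean
$\p$ and is independent of $\bv_{m-1}$, and
$1-\|\bv_{m-1}\|_\infty\ge\theta^{m-1}$. Smoothness followed by \eqref{eq:dr2}
gives
\begin{align*}
\E f(\bv_m)
&\ge\E f(\bv_{m-1})+\frac1L\E\langle\h_m,\p\rangle-\frac{\beta R^2}{2L^2}\\
&\ge\theta\,\E f(\bv_{m-1})+\frac{\theta^{m-1}}Lf(\u)
-\frac1L\E\langle\h_m,\u-\p\rangle-\frac{\beta R^2}{2L^2}.
\end{align*}
Multiply by $\theta^{L-m}$ and sum over $m$. Since $\theta^{L-1}\ge1/e$ and
$f\ge0$, this is \eqref{eq:star} for $\z'=\z$, with
$\varepsilon=\beta R^2/(2L)$. By the product formula, changing one sample moves
$\bv_L$ by at most $2R/L$. The proof of \eqref{eq:law} therefore applies to
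$f(\bv_L)$ and extends \eqref{eq:star} to all $\z'$. By \eqref{eq:rand}, for
every $L\ge C$,
\[
\E[\Reg(T,i,1/e)]\le10nd^{1/4}GR\sqrt{TL}+\frac{n\beta R^2T}{2L}.
\]
Finally, $T/L'\ge C'\ge2$ implies $C'\ge\ln(4n)/\rho$, and hence $C'\ge C$. So we
may take $L=C'L'$, and the last bound is then at most \eqref{eq:their}. \qed

\section{A Monotone Variant}\label{appD}
Suppose that every $f$ is also nondecreasing. Take $\av_s(\x)=s\x$,
$\w_s(\x)=e^{s-1}\one$ and $(\alpha,B,\Lambda)=(1-1/e,G,\beta)$. Decisions
$\av_1(\x)=\x$ lie in $\K$, and queries lie in the cube. Since
$\nabla f\ge\ze$,
\[
\langle\nabla f(\av),\u\rangle\ge\langle\nabla f(\av),\av\vee\u-\av\rangle
\ge f(\av\vee\u)-f(\av)\ge f(\u)-f(\av).
\]
Therefore
\[
\langle\w_s\odot\nabla f(\av_s),\u-\x\rangle
\ge e^{s-1}f(\u)-\frac d{ds}\big[e^{s-1}f(\av_s)\big],
\]
and integration gives \eqref{eq:lin}. The Lipschitz claims of
Lemma~\ref{lem:lin} hold because $\av_s$ is $1$-Lipschitz and $\w_s$ is constant
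in $\x$ with entries at most $1$. The other proofs in Appendices~\ref{appA}
and~\ref{appB} are unchanged. So Corollaries~\ref{cor1}--\ref{cor3} hold for the
$(1-1/e)$-regret with these constants, and they imply the three monotone bounds
in Appendix~B of \citet{W26}.

\end{document}
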